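# An Unrelated Variable Can Make a Causal Mechanism Bijective

Claude

*Autonomous unpublished manuscript*

## Abstract

A bijective generation mechanism (BGM) produces the effect from the noise by a diffeomorphism that is shared by $m$ domains. We ask whether an unrelated variable can be cancelled from such a model: if $C$ is independent of $(X,Y)$ and $X\to(Y,C)$ is a BGM, must $X\to Y$ be one? The answer is no, and we determine exactly what survives. Such a $C$ exists if and only if $X\to Y$ satisfies the independence criterion of Jalaldoust, Salehkaleybar and Kiyavash. One Gaussian vector of dimension $m-1$, with arbitrarily small mean shifts, works for every model. No smaller dimension does, and we classify all variables of dimension $m-1$ that work for every model. Consequently, the conjecture of these authors on similar random variables is false as stated, but true after an unrelated variable is appended to both sides. For effects of dimension at least two, we also show that a quantitative form of the criterion equals the distance to the class of BGMs up to a factor of six. No faithfulness or genericity assumption is used.

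## 1 Introduction

One observational distribution does not reveal which of two variables is the cause. The usual remedies are to restrict the mechanism, as in additive noise models (Hoyer et al., 2009), or to observe several domains that share some structure (Peters et al., 2016). Jalaldoust, Salehkaleybar and Kiyavash (2025), henceforth JSK, take the second route for the bijective mechanisms of Nasr-Esfahany et al. (2023). They evaluate the $m$ conditional densities of $Y$ given $X$ at the observed point and normalize them to a probability vector $\Gamma_{X\to Y}$. They prove that this vector is independent of $X$ under a BGM. Their argument gives only a necessary condition. In a footnote they conjecture the converse of its main step: that the law of the normalized density vector determines a family of densities up to a common diffeomorphism.

Later work gives sufficient conditions for identification. Montagna (2026) recovers the graph from three domains under Gaussian noise. Montagna and Locatello (2026) remove Gaussianity, assuming faithfulness and sufficient variability. Botvinick-Greenhouse and Yang (2026) show that enough generic densities determine a transporting diffeomorphism uniquely. These results do not characterize when a common diffeomorphism exists.

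For weaker kinds of transport, existence is classical. The law of the normalized density vector is the standard measure of Blackwell (1953). Two families have the same standard measure exactly when Markov kernels carry each to the other. Under a non-atomicity condition, the kernels can be replaced by measurable maps (Torgersen, 1991; Shen et al., 2019; Wang and Zhang, 2022, Proposition 1). These maps need not be continuous. Auxiliary independent systems, called catalysts, are known to enlarge majorization and Blackwell *orders* (Jonathan and Plenio, 1999; Mu et al., 2021; Farooq et al., 2024), but they have no effect on Blackwell *equivalence*. To our knowledge, their effect on equivalence by diffeomorphisms has not been considered.

### Contribution

We ask whether recording an unrelated variable can change whether a mechanism is bijective, and we prove four results.

1. The criterion $\Gamma_{X\to Y}\perp\!\!\!\perp X$ holds if and only if $X\to(Y,C)$ is a BGM for some unrelated $C$. A fixed Gaussian $C$ of dimension $m-1$ always suffices (Theorem 1).
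2. The dimension $m-1$ is necessary, even for scalar variables with analytic densities. In the same example, the causal direction is identifiable before $C$ is recorded and not afterwards (Theorem 2).
3. A variable of dimension $m-1$ works for all models if and only if its density-vectorization is a diffeomorphism onto the open simplex and it obeys an explicit tail bound (Theorem 3).
4. For $\dim Y\ge2$, the criterion describes the total variation closure of the class of BGMs, with a two-sided bound on the distance to that class. For $\dim Y=1$ it does not (Theorem 4).

Section 2 fixes notation. Section 3 states the results, including the discrete and multivariate cases. Section 4 gives the recovered noise in closed form. Proofs are in the Appendix.

## 2 Preliminaries

There are $m\ge2$ domains, with probability measures $\mathbb P^1,\dots,\mathbb P^m$. We put $r=m-1$. "Smooth" means $C^\infty$. As in JSK, a diffeomorphism is a differentiable bijection with a differentiable inverse. All diffeomorphisms that we construct are smooth.

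A *smooth variable* $V$ of dimension $d$ takes values in $\mathbb R^d$ and has a positive smooth density $p^i_V$ in each domain. We also allow values in an open set smoothly diffeomorphic to $\mathbb R^d$, which is only a change of coordinates. A smooth variable is *unrelated* if, in every domain, it is independent of the other variables under discussion.

**Definition 1 (JSK).** We write $A\overset{I}{=}B$ if $A$ and $B$ have the same law in each domain. They are *similar*, written $A\sim B$, if $g(A)\overset{I}{=}B$ for a diffeomorphism $g$. The *density-vectorization* and the *special random variable* of $V$ are
$$\Phi_V(v)=\frac{(p^1_V(v),\dots,p^m_V(v))}{\sum_i p^i_V(v)},\qquad \Psi_V=\Phi_V(V).$$

JSK prove that $A\sim B$ implies $\Psi_A\overset{I}{=}\Psi_B$. Their conjecture is the reverse implication.

For a pair $(X,Y)$, we assume that $X$ has positive densities on an open subset $\mathcal X$ of a Euclidean space. We also assume that the conditional densities $p^i(y|x)$ are positive and smooth on $\mathcal X\times\mathbb R^d$. Let $\tilde Y_x$ be the smooth variable with densities $p^i(\cdot|x)$.

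**Definition 2.** We say that $X\to Y$ *is a BGM* if there are a variable $E$ and diffeomorphisms $f(x,\cdot)$ such that $f(x,E)\overset{I}{=}\tilde Y_x$ for all $x$. We say that $X\to Y$ *satisfies the criterion* if $\Gamma_{X\to Y}=\Phi_{\tilde Y_X}(Y)$ is independent of $X$ in every domain.

Under a BGM, any two conditionals $\tilde Y_a,\tilde Y_b$ are similar through $f(b,\cdot)\circ f(a,\cdot)^{-1}$.

It is convenient to use logarithmic coordinates on the open simplex. Define
$$\ell_V=\big(\log(p^i_V/p^m_V)\big)_{i=1}^r,\qquad \lambda_V=\text{the law of }\ell_V(V)\text{ under }\mathbb P^m .$$
For $z\in\mathbb R^r$, set $z_m=0$ and $\omega(z)=\sum_{i=1}^m e^{z_i}$. Then $\Phi_V$ is $\ell_V$ followed by the diffeomorphism $z\mapsto(e^{z_i}/\omega(z))_{i\le m}$ from $\mathbb R^r$ onto the open simplex. Also $\int\omega\,d\lambda_V=m$. For $V=\tilde Y_x$ we write $\ell(y|x)$ and $\lambda_x$.

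The following facts are standard. Part (d) restates Proposition 3 of JSK.

**Lemma 1.** Let $A,B$ be smooth variables, and let $C$ be unrelated.

- (a) If $g(A)\overset{I}{=}B$ for a diffeomorphism $g$, then $\ell_B\circ g=\ell_A$, and hence $\lambda_A=\lambda_B$.
- (b) $\Psi_A\overset{I}{=}\Psi_B$ if and only if $\lambda_A=\lambda_B$.
- (c) $\ell_{(A,C)}(a,c)=\ell_A(a)+\ell_C(c)$. Moreover, $\lambda_{(A,C)}=\lambda_{(B,C)}$ if and only if $\lambda_A=\lambda_B$.
- (d) $X\to Y$ satisfies the criterion if and only if $\lambda_x$ does not depend on $x$.

## 3 Identification Result

### 3.1 The Criterion Is Bijectivity up to a Catalyst

Fix $\varepsilon>0$. Let $C_\varepsilon$ be an unrelated variable in $\mathbb R^{r}$ with law $\mathcal N(\varepsilon e_i,I)$ in domain $i\le r$ and law $\mathcal N(0,I)$ in domain $m$. Here $e_i$ is the $i$-th coordinate vector.

**Theorem 1.** The following are equivalent.

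- (i) $X\to Y$ satisfies the criterion.
- (ii) $X\to(Y,C)$ is a BGM for some unrelated $C$.
- (iii) $X\to(Y,C_\varepsilon)$ is a BGM.

The mechanism in (iii) can be chosen jointly continuous in the cause and the noise, and jointly smooth if $d\ge2$. Likewise, for smooth variables $A,B$ of equal dimension,
$$\Psi_A\overset{I}{=}\Psi_B\iff (A,C)\sim(B,C)\text{ for some unrelated }C\iff(A,C_\varepsilon)\sim(B,C_\varepsilon).$$

The idea is geometric. A similarity must carry each level set of $\ell_A$ onto the corresponding level set of $\ell_B$, and the law of $\Psi$ does not record the shapes of these sets. Once $C_\varepsilon$ is appended, the equation $\ell_A(a)+\ell_{C_\varepsilon}(c)=z$ has exactly one solution $c$ for each $a$. Every level set is then a copy of $\mathbb R^d$, and only its mass remains to be matched.

Theorem 1 also constrains measures of distribution shift. No continuity or monotonicity is assumed in the next statement.

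**Corollary 1.** Suppose that $J$ assigns a real number to each smooth variable, is constant on similarity classes, and satisfies $J((A,C))=J(A)+J(C)$ for unrelated $C$. Then $J(A)$ depends only on the dimension of $A$ and on the laws of $\Psi_A$.

Indeed, apply $J$ to $(A,C_\varepsilon)\sim(B,C_\varepsilon)$ and subtract $J(C_\varepsilon)$.

### 3.2 The Catalyst Needs $m-1$ Dimensions

Let $\varphi$ and $F$ be the standard normal density and distribution function. For any $n\ge1$, define $X\in\mathbb R^n$ and $Y\in\mathbb R$ by
$$p^i_X(x)\propto\exp\Big(-|x|^2-\sum_{j=2}^{i}x_1^{2j}\Big),\qquad p^i(y|x)=2\varphi(y)F(x_1y).\tag{1}$$
Thus the cause sets the skewness of a skew-normal effect (Azzalini, 1985).

**Theorem 2.** In model (1), the following hold for every $m\ge2$ and $n\ge1$.

- (a) $X\to Y$ is a BGM, and both directions satisfy the criterion.
- (b) $Y\to X$ is not a BGM. Neither is $Y\to(X,C)$, for any unrelated $C$ such that $D\Phi_C$ has rank less than $m-1$ at every point.
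- (c) For every $\varepsilon>0$, both $(X,C_\varepsilon)\to Y$ and $Y\to(X,C_\varepsilon)$ are BGMs.

Part (b) covers every $C$ of dimension less than $m-1$, even one tailored to the model. It also covers every $C$ whose law is the same in all domains, whatever its dimension. The proof shows that the conditionals $\tilde X_0$ and $\tilde X_1$ of $X$ given $Y=0$ and $Y=1$ are not similar, although their special random variables are identical. This disproves the conjecture of JSK in every dimension.

By (a) and (b), the BGM assumption identifies the direction in (1). By (c), identification is lost when the cause is recorded together with independent Gaussian coordinates whose means barely move.

### 3.3 All Catalysts of Minimal Dimension

**Definition 3.** A smooth variable $C$ is a *universal catalyst* if, whenever $A,B$ are smooth variables of equal dimension with $\Psi_A\overset{I}{=}\Psi_B$, the variables $(A,C)$ and $(B,C)$ are similar through a smooth diffeomorphism. Here $C$ is taken to be unrelated.

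By Theorem 1 and the proof of Theorem 2, the least dimension of a universal catalyst is $m-1$.

**Theorem 3.** A smooth variable $C$ of dimension $m-1$ is a universal catalyst if and only if both of the following hold.

- (C1) $\Phi_C$ is a diffeomorphism onto the open simplex. Equivalently, $\ell_C$ is a diffeomorphism onto $\mathbb R^r$.
- (C2) The density $w$ of $\lambda_C$ satisfies $\sup_z|\partial^\alpha w(z)|/\omega(-z)<\infty$ for every multi-index $\alpha$.

Under a uniform prior on the domains, $\Phi_C(c)$ is the posterior given $C=c$. A minimal universal catalyst must therefore produce every strictly positive posterior exactly once.

### 3.4 The Distance to Bijectivity Without a Catalyst

Let $\mu$ be the average of the $m$ laws of $X$. Let $\nu_x$ be the image of the mixture $\frac1m\sum_ip^i(\cdot|x)$ under $\Phi_{\tilde Y_x}$. Write $W_1$ for the Wasserstein distance on the simplex with the norm $\|\cdot\|_1$. Define
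$$\mathcal D=\iint W_1(\nu_x,\nu_{x'})\,d\mu(x)\,d\mu(x'),\qquad 
\Delta=\inf_{k}\int\frac1m\sum_{i=1}^m\|p^i(\cdot|x)-k^i(\cdot|x)\|_{L^1}\,d\mu(x).$$
The infimum runs over all measurable families $k^i(y|x)$ of conditional densities generated by a BGM. The measures $\nu_x$ and $\lambda_x$ determine each other, so $\mathcal D=0$ exactly when the criterion holds.

**Theorem 4.** If $d\ge2$, then
$$\mathcal D/6\le\Delta\le\mathcal D .$$
The upper bound holds even if the infimum is restricted to jointly smooth mechanisms. If $d=1$, the lower bound still holds, but the direction $Y\to X$ in model (1) with $n=1$ has $\mathcal D=0<\Delta$.

**Corollary 2.** For $d\ge2$, the criterion holds if and only if the $m$ joint laws of $(X,Y)$ are a total variation limit of the joint laws of BGMs.

For vector-valued effects, then, every consequence of the BGM assumption that is preserved under total variation limits already follows from the criterion.

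### 3.5 Discrete Case

Consider variables with finitely many values, each of positive probability in every domain. Similarity now refers to bijections. Here catalysts have no effect.

**Proposition 1.** For finite-valued variables with $C$ independent of $A$ and $B$ in every domain, $(A,C)\sim(B,C)$ implies $A\sim B$. In particular, $\Psi_A\overset{I}{=}\Psi_B$ does not imply $(A,C)\sim(B,C)$ for some finite-valued $C$, even if $A$ and $B$ have the same alphabet.

### 3.6 Multivariate Case

Suppose that in every domain the density of $(V_1,\dots,V_N)$ factorizes over a directed acyclic graph $G$, with positive smooth conditionals. Call the model *bijective on $G$* if $\mathbf{PA}_j\to V_j$ is a BGM for every node that has parents.

**Corollary 3.** Every $\mathbf{PA}_j\to V_j$ satisfies the criterion if and only if the model becomes bijective on $G$ when an independent copy of $C_\varepsilon$ is appended to each node. If all nodes with parents have dimension at least two, this is also equivalent to the original laws being a total variation limit of models bijective on $G$.

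## 4 Algorithm

### 4.1 Recovering the Noise

For scalar $Y$, the proof of Theorem 1 gives the noise explicitly. The catalyst can be simulated, since domain labels are known. Let $w$ be the density of $\mathcal N(-\frac{\varepsilon^2}{2}\mathbf 1,\varepsilon^2I)$. Given an observation $(x,y)$ from domain $i$:

1. Draw $c$ from the law of $C_\varepsilon$ in domain $i$.
2. Set $z=\ell(y|x)+\varepsilon c-\frac{\varepsilon^2}{2}\mathbf 1$.
3. Set
$$u=2\,\frac{\int_{-\infty}^y p^m(t|x)\,w(z-\ell(t|x))\,dt}{\int_{-\infty}^{\infty} p^m(t|x)\,w(z-\ell(t|x))\,dt}-1 .$$

For each $x$, the map $(y,c)\mapsto(u,z)$ is a diffeomorphism that does not depend on the domain. By equation (2) in the Appendix, $U$ is uniform and independent of $(X,Z)$ whether or not the criterion holds. The conditional density of $Z$ in domain $i$ is $e^{z_i}(\lambda_x*w)(z)$. By Lemma 1, the residual $E=(U,Z)$ is independent of $X$ exactly when the criterion holds. The test of JSK is thus equivalent, at the population level, to a test of independence between a cause and a residual.

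### 4.2 Limitations

All results concern population distributions with positive densities. We report no experiments and give no finite-sample guarantees. Model (1) has a special symmetry, so Theorem 2 is a worst-case statement and says nothing against identification in generic models. The mechanism in Theorem 1 mixes $Y$ with the catalyst. It shows what the data cannot exclude, and we attach no meaning to its counterfactuals. Finally, Theorem 3 does not classify universal catalysts of dimension greater than $m-1$.

## 5 Conclusion

An unrelated variable cannot be cancelled from a continuous bijective mechanism. What remains after it is removed is exactly the independence of $\Gamma_{X\to Y}$ and $X$. Conversely, $m-1$ unrelated coordinates always restore bijectivity, and sometimes all of them are needed. For vector-valued effects, the same independence characterizes the limits of bijective models. In these two senses, the necessary condition of JSK is also sufficient.

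## References

- A. Azzalini. A class of distributions which includes the normal ones. *Scand. J. Statist.* 12, 1985.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.
- J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
- Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16, 2003.
- M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel. Matrix majorization in large samples. *IEEE Trans. Inform. Theory* 70, 2024.
- R. Greene and K. Shiohama. Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. AMS* 255, 1979.
- M. Hirsch. *Differential Topology*. Springer, 1976.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.
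- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- K. Jalaldoust, S. Salehkaleybar and N. Kiyavash. Multi-domain causal discovery in bijective causal models. *CLeaR*, 2025. arXiv:2504.21261.
- D. Jonathan and M. Plenio. Entanglement-assisted local manipulation of pure quantum states. *Phys. Rev. Lett.* 83, 1999.
- P. Lax. Approximation of measure preserving transformations. *Comm. Pure Appl. Math.* 24, 1971.
- F. Montagna. On the identifiability of causal graphs with the invariance principle. *ICLR*, 2026. arXiv:2510.13583.
- F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.
- J. Moser. On the volume elements on a manifold. *Trans. AMS* 120, 1965.
- X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 2021.
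- A. Nasr-Esfahany, M. Alizadeh and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.
- R. Palais. Extending diffeomorphisms. *Proc. AMS* 11, 1960.
- Á. Pelayo and X. Tang. Moser–Greene–Shiohama stability for families. *J. Symplectic Geom.* 17, 2019.
- J. Peters, P. Bühlmann and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B* 78, 2016.
- J. Shen, Y. Shen, B. Wang and R. Wang. Distributional compatibility for change of measures. *Finance Stoch.* 23, 2019.
- E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.
- R. Wang and Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.

## Appendix

Throughout, $\mathbb B$ is the open unit ball of $\mathbb R^d$, and $\beta$ is the uniform probability measure on it.

### Proof of Lemma 1

(a) A bimeasurable bijection preserves Radon–Nikodym derivatives almost everywhere. Both $\ell_B\circ g$ and $\ell_A$ are continuous, so they agree everywhere.

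(b) The law of $\ell_V(V)$ under $\mathbb P^i$ is $e^{z_i}\lambda_V(dz)$, so it is determined by $\lambda_V$.

(c) Densities multiply. Hence the log-ratios add, and $\lambda_{(A,C)}=\lambda_A*\lambda_C$. On the open set $\{s\in\mathbb R^r:s_i>0,\ \sum s_i<1\}$, convexity gives $e^{s\cdot z}\le\omega(z)$. The Laplace transforms of all these measures are therefore finite and positive there, and that of $\lambda_C$ can be divided out. A finite Laplace transform on an open set determines the measure.

(d) The conditional law of $\ell(Y|X)$ given $X=x$ in domain $i$ is $e^{z_i}\lambda_x(dz)$. So the criterion holds exactly when $\lambda_x$ is constant for almost every $x$. By Scheffé's lemma and the continuity of $\ell$, the map $x\mapsto\lambda_x$ is weakly continuous. It is then constant everywhere. ∎

### Two lemmas for Theorems 1 and 3

The first lemma is a parametric form of the theorem of Moser (1965) and Greene and Shiohama (1979); compare Pelayo and Tang (2019). We give a direct proof, which needs no control of tails.

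**Lemma 2.** Let $d\ge2$, and let $T$ be an open subset of a Euclidean space. Suppose that $\rho_t(y)$ is positive and smooth on $T\times\mathbb R^d$, with $\int\rho_t=1$ for all $t$. Then there are diffeomorphisms $G_t:\mathbb R^d\to\mathbb B$, jointly smooth in $(t,y)$, that carry $\rho_t$ to $\beta$.

*Proof.* Let $dR$ be the Haar probability measure on $SO(d)$. The function
$$a_t(y)=d\,|\mathbb B|\int_0^1\!\!\int_{SO(d)}\rho_t(sRy)\,s^{d-1}\,dR\,ds$$
is positive, radial and jointly smooth. In polar coordinates, $|y|^da_t(y)$ is the $\rho_t$-mass of the ball of radius $|y|$. This mass increases from $0$ to $1$, with positive derivative at every positive radius. Hence $y\mapsto a_t(y)^{1/d}y$ is a smooth diffeomorphism onto $\mathbb B$; its derivative at the origin is $a_t(0)^{1/d}I$.

Let $\sigma_t$ be the image density. It gives each centred ball the same mass as $\beta$ does. Thus $u_t=\sigma_t-1/|\mathbb B|$ has mean zero on every centred sphere.

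Choose a bounded measurable map $R\mapsto\xi_R$ into the skew-symmetric matrices with $e^{\xi_R}=R$, and set
$$v_t(y)=-\int_{SO(d)}\int_0^1u_t(e^{s\xi_R}y)\,\xi_Ry\;ds\,dR .$$
This field is jointly smooth and tangent to centred spheres. Since $\operatorname{tr}\xi=0$ for skew-symmetric $\xi$,
$$\operatorname{div}\big(u_t(e^{s\xi}y)\,\xi y\big)=\tfrac{d}{ds}u_t(e^{s\xi}y).$$
Therefore $\operatorname{div}v_t(y)=u_t(y)-\int u_t(Ry)\,dR=u_t(y)$.

For $0\le\tau\le1$, the positive densities $\sigma_{t,\tau}=\sigma_t-\tau u_t$ solve the continuity equation with velocity $v_t/\sigma_{t,\tau}$. Trajectories stay on compact spheres. So the flow exists for $0\le\tau\le1$, consists of diffeomorphisms of $\mathbb B$, and depends smoothly on $t$. Its time-one map carries $\sigma_t$ to $\beta$. Compose it with the radial map. ∎

**Lemma 3.** Let $C$ be unrelated and satisfy (C1) and (C2). If $\lambda_x=\lambda$ for all $x$, then $X\to(Y,C)$ is a BGM in which every $f(x,\cdot)$ is a smooth diffeomorphism. Moreover, $f$ is jointly continuous, and jointly smooth if $d\ge2$.

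*Proof.* Put $z=\ell(y|x)+\ell_C(c)$. By (C1), for each $x$ the map $(y,c)\mapsto(y,z)$ is a smooth diffeomorphism onto $\mathbb R^d\times\mathbb R^r$. In domain $i$, the variable $\ell_C(C)$ has density $e^{z_i}w(z)$, and $p^i(y|x)=e^{\ell_i(y|x)}p^m(y|x)$. Hence the density of $(Y,Z)$ given $X=x$ is
$$e^{z_i}\,p^m(y|x)\,w\big(z-\ell(y|x)\big).\tag{2}$$

Let $q=\lambda*w>0$. By (C2), there are constants $K_\alpha$ with
$$|\partial^\alpha w(z-z')|\le K_\alpha\,\omega(z'-z)\le K_\alpha\,\omega(-z)\,\omega(z').\tag{3}$$
Since $\int\omega\,d\lambda=m$, we may differentiate under the integral, and $q$ is finite and smooth. Consequently
$$\rho_{x,z}(y)=p^m(y|x)\,w(z-\ell(y|x))/q(z)$$
is positive and jointly smooth. It integrates to one in $y$ because $\lambda_x=\lambda$. The density (2) equals $e^{z_i}q(z)\rho_{x,z}(y)$.

If $d\ge2$, let $G_{x,z}$ be given by Lemma 2. If $d=1$, put $G_{x,z}(y)=2\int_{-\infty}^y\rho_{x,z}-1$, as in the Darmois construction (Hyvärinen and Pajunen, 1999). This map is jointly continuous by Scheffé's lemma. For fixed $x$ it is smooth in $(z,y)$: split the integral at $0$ and apply (3) to the unbounded part.

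In both cases, set $U=G_{X,Z}(Y)$ and $E=(U,Z)$. Given $X=x$, the law of $E$ in domain $i$ is $\beta(du)\,e^{z_i}q(z)\,dz$, which does not depend on $x$. For each $x$, the map $(y,c)\mapsto(u,z)$ is a smooth bijection onto $\mathbb B\times\mathbb R^r$ with nonsingular derivative. Let $f(x,\cdot)$ be its inverse.

The map $(x,y,c)\mapsto(x,u,z)$ is a continuous bijection between open sets of equal dimension, so $f$ is continuous by invariance of domain. For $d\ge2$, it is smooth by the inverse function theorem. ∎

### Proof of Theorem 1

We have $\ell_{C_\varepsilon}(c)=\varepsilon c-\frac{\varepsilon^2}2\mathbf 1$, so (C1) holds. The density $w$ is Gaussian and $\omega\ge1$, so (C2) holds. Lemmas 1(d) and 3 give (i)⇒(iii), with the stated regularity. The implication (iii)⇒(ii) is immediate.

Under (ii), $(\tilde Y_a,C)\sim(\tilde Y_b,C)$ for all $a,b$. Lemma 1(a) and (c) give $\lambda_a=\lambda_b$, which is (i).

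For the last assertion, let $\mathcal X$ be a union of two disjoint open intervals, with $\tilde Y_x\overset I=A$ on one and $\tilde Y_x\overset I=B$ on the other. Then apply the first part and Lemma 1(b). ∎

### Proof of Theorem 2

(a) The conditional law of $Y$ is the same in all domains. So $X\to Y$ is a BGM, with uniform noise and the conditional quantile function as mechanism. It therefore satisfies the criterion.

Each $p^i_X$ is even in $x_1$, and $F(t)+F(-t)=1$. Hence $p^i_Y=\varphi$ and
$$p^i(x|y)=2F(x_1y)\,p^i_X(x).$$
The log-ratio of $\tilde X_y$ is thus $\ell_X$ for every $y$, with components
$$\ell_{X,i}(x)=\sum_{j=i+1}^m x_1^{2j}+\text{const}.$$
This function is even in $x_1$, so the factor $2F(x_1y)$ does not change its law. By Lemma 1(d), $Y\to X$ satisfies the criterion.

(b) Let $k<r$ be the largest rank of $D\ell_C$. If there is no $C$, take $k=0$ and omit $c$ below. For every $y$, the log-ratio of $(\tilde X_y,C)$ is $L(x,c)=\ell_X(x)+\ell_C(c)$. Consider the open set
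$$O=\{(x,c):\operatorname{rank}DL(x,c)>k\}.$$
It has three properties.

- It is nonempty. The polynomials $\partial_1\ell_{X,i}$, $i\le r$, are linearly independent, so the vectors $\partial_1\ell_X(x)$ span $\mathbb R^r$. At a point $c$ of rank $k$, one of them lies outside the image of $D\ell_C(c)$.
- It misses $\{x_1=0\}$, where $D\ell_X=0$.
- It is invariant under the reflection $x_1\mapsto-x_1$.

Let $\pi_y$ be the law of $(\tilde X_y,C)$ in domain $m$, and fix $0\le y<y'$. The components of $O$ have positive, summable $\pi_y$-masses, so one of them, $K$, has the largest mass. Reflecting a component from $\{x_1<0\}$ to $\{x_1>0\}$ does not decrease its mass. We may therefore take $K\subset\{x_1>0\}$. There $F(x_1y')>F(x_1y)$, so $\pi_{y'}(K)>\pi_y(K)$.

Suppose that a diffeomorphism $g$ carries $(\tilde X_y,C)$ to $(\tilde X_{y'},C)$ in every domain. Then $L\circ g=L$ by Lemma 1(a), and $g(O)=O$ by the chain rule. So $g^{-1}(K)$ is a component of $O$, and
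$$\pi_y(g^{-1}K)=\pi_{y'}(K)>\pi_y(K).$$
This contradicts the choice of $K$. Hence no two distinct nonnegative values of $y$ give similar conditionals, and there is no BGM.

(c) The forward mechanism can ignore $C_\varepsilon$. The backward mechanism exists by (a) and Theorem 1. ∎

### Proof of Theorem 3

Sufficiency is Lemma 3, applied to two intervals as in the proof of Theorem 1. For necessity, let $C$ be a universal catalyst with values in $\mathbb R^r$. In Steps 1 and 2 we use the fact that deleting a closed null set from the sample space does not change $\lambda$.

*Step 1: $\ell_C$ is a local diffeomorphism.* Let $A$ consist of $r$ independent centred Gaussian blocks in $\mathbb R^2$. Block $i$ has covariance $I/2$ in domain $i$, and covariance $I$ in the other domains. Then $\ell_{A,i}(a)=\log2-|a_i|^2/2$, so $D\ell_A(0)=0$.

Let $B$ have the same densities on the product of $r$ slit planes, each obtained by deleting a closed ray from the origin. This set is diffeomorphic to $\mathbb R^{2r}$, and $\lambda_B=\lambda_A$. The derivative $D\ell_B$ is surjective everywhere, hence so is $D\ell_{(B,C)}$. By universality and Lemma 1(a), so is $D\ell_{(A,C)}$. Evaluating at $(0,c)$ shows that $D\ell_C(c)$ is invertible.

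*Step 2: $\ell_C$ is a bijection onto $\mathbb R^r$.* We first show that the vector field $(D\ell_C)^{-1}v$ is complete for every $v\ne0$. Suppose not. Replacing $v$ by $-v$ if needed, we find a maximal integral curve $\gamma$ on an interval $(t_-,t_+)\ni0$ with $t_+<\infty$. It satisfies $\ell_C(\gamma(t))=z_0+tv$, where $z_0=\ell_C(\gamma(0))$. It leaves every compact set as $t$ approaches a finite endpoint.

Let $\chi$ be a bounded smooth function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. For $(t,u,s)\in\mathbb R\times v^\perp\times\mathbb R$, put
$$h(t,u,s)=-tv-\chi(s)u .$$
Let $p^m_B$ be the standard Gaussian density on this space, and let $p^i_B\propto e^{h_i}p^m_B$. Then $\ell_B=h-\kappa$ for a constant vector $\kappa$. Let $A$ have the same densities on the complement of
$$S=\{s=-1,\ t\le t_+\}.$$
This complement is a slit plane times $v^\perp$. So $A$ is a smooth variable, and $\lambda_A=\lambda_B$.

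The level set of $\ell_{(B,C)}$ at $z_0-\kappa$ is
$$M=\{(t,u,s,c):\ell_C(c)=z_0+tv+\chi(s)u\}.$$
It is connected. Indeed, its part with $s>0$ is a continuous graph over $(s,c)\in(0,\infty)\times\mathbb R^r$. Any other point is joined to that part by first moving $u$ to $0$ and then increasing $s$.

The corresponding level set of $\ell_{(A,C)}$ is $M'=M\setminus(S\times\mathbb R^r)$. It has the nonempty proper subset
$$K=\{(t,u,s,\gamma(t)):t_-<t<t_+,\ u\in v^\perp,\ s<-1\}.$$
This subset is open in $M'$ because $\ell_C$ is locally injective. It is also closed in $M'$. A limit point cannot have $t=t_\pm$, since $\gamma$ leaves compact sets there, and it cannot have $s=-1$, since such points were deleted. Thus $M'$ is disconnected. But a similarity between $(A,C)$ and $(B,C)$ would map $M'$ homeomorphically onto $M$. This contradiction proves completeness.

The fields $(D\ell_C)^{-1}v$ commute, since they are constant in the local coordinates $\ell_C$. They therefore define an action of $\mathbb R^r$ with $\ell_C(v\cdot c)=\ell_C(c)+v$. Its orbits are open, so there is only one. For a fixed $c_0$, the map $v\mapsto v\cdot c_0$ is then surjective, and its composition with $\ell_C$ is a translation. Hence $\ell_C$ is bijective, which proves (C1).

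*Step 3: the tail bound.* Let $h:\mathbb R\to\mathbb R^r$ and $p:\mathbb R\to(0,\infty)$ be smooth and even, with $\int p\,\omega(h)<\infty$. We claim that
$$z\mapsto\int p(a)\,w(z-h(a))\,da\quad\text{is finite and smooth.}\tag{4}$$

Normalize $p$. Let $\theta$ be smooth and odd, with $|\theta|\le\frac12$ and $\theta=\frac12$ on $[1,\infty)$. Put $p_A^i\propto e^{h_i}p$ and $p^i_B=(1+\theta)p^i_A$. By parity, the $p^i_B$ are probability densities, $\ell_A=\ell_B$, and $\lambda_A=\lambda_B$.

Use the coordinates $(a,z)$ with $z=h(a)+\ell_C(c)$. By Lemma 1(a), a smooth similarity from $(A,C)$ to $(B,C)$ has the form $(a,z)\mapsto(g_z(a),z)$. By the change of variables formula, for every $z$ the map $g_z$ carries the measure
$$\eta_z(da)=p(a)\,w(z-h(a))\,da$$
to $(1+\theta)\eta_z$. The maps $g_z$ are all increasing or all decreasing, since $\partial_ag_z$ never vanishes.

Put $b(z)=\eta_z((0,\infty))=\eta_z((-\infty,0))\in(0,\infty]$. Equating the masses of $(0,\infty)$ and of its image gives
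$$b=\tfrac32b+b_0\quad\text{(increasing case)},\qquad b=\tfrac12b+b_0\quad\text{(decreasing case)}.$$
Here $b_0$ is a sum of integrals of smooth functions over bounded intervals, with endpoints among $0$, $\pm1$ and $g_z(0)$. So $b_0$ is smooth, and $b$ agrees with a fixed smooth function wherever it is finite. Now $b$ is integrable, so it is finite on a dense set. It is also lower semicontinuous by Fatou's lemma. Hence it is finite everywhere, and (4) follows.

Let $(z^j)_{j\ge1}$ be dense in $\mathbb R^r$. Choose $h$ equal to $z^j$ on $\pm[2j,2j+1]$, and choose an admissible $p$. Given a summable sequence $t_j\ge0$, add to $p$, for each $j$, an even nonnegative bump of mass $t_j/\omega(z^j)$ supported on these two intervals. The result is admissible. Subtracting the two instances of (4) shows that
$$(\mathcal Tt)(z)=\sum_j t_j\,\frac{w(z-z^j)}{\omega(z^j)}$$
is smooth.

By linearity, $\mathcal T$ maps the Banach space of summable sequences into the Fréchet space $C^\infty(\mathbb R^r)$. It is continuous into $L^1$, so its graph is closed. By the closed graph theorem, each functional $t\mapsto\partial^\alpha(\mathcal Tt)(0)$ is bounded. Evaluating at unit sequences gives $|\partial^\alpha w(-z^j)|\le K_\alpha\,\omega(z^j)$ for all $j$. By density, this is (C2). ∎

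### Proof of Theorem 4

*Lower bound.* Let $\psi$ be a 1-Lipschitz function on the simplex. The simplex has diameter $2$, so after adding a constant we have $|\psi|\le1$. On $[0,\infty)^m$, set $H(a)=\|a\|_1\psi(a/\|a\|_1)$ and $H(0)=0$. Then
$$|H(a)-H(b)|\le\big|\|a\|_1-\|b\|_1\big|+\|a\|_1\Big\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\Big\|_1\le3\|a-b\|_1 .$$
Also $\int\psi\,d\nu_x=\frac1m\int H\big(p^1(y|x),\dots,p^m(y|x)\big)\,dy$.

For a BGM $k$, the measure analogous to $\nu_x$ is a fixed measure $\nu$, because bijections preserve density ratios. Kantorovich duality gives
$$W_1(\nu_x,\nu)\le\frac3m\sum_i\|p^i(\cdot|x)-k^i(\cdot|x)\|_{L^1}.$$
Since $\mathcal D\le2\int W_1(\nu_x,\nu)\,d\mu$, we obtain $\mathcal D\le6\Delta$.

*Upper bound for $d\ge2$.* We use approximation by permutations of cubes, an idea from Lax (1971) and Brenier and Gangbo (2003). We also use the disc theorem (Palais, 1960; Hirsch, 1976, Chapter 8) in the following form. In a connected oriented manifold of dimension $d\ge2$, consider two equally long finite lists of orientation-preserving embeddings of the closed $d$-disc, with disjoint images within each list. Then one list is carried to the other by a diffeomorphism smoothly isotopic to the identity.

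Apply Lemma 2 to $\frac1m\sum_ip^i(\cdot|x)$ to obtain maps $G_x$, and put $\phi_x=\Phi_{\tilde Y_x}\circ G_x^{-1}$. In domain $i$, the variable $G_x(\tilde Y_x)$ has law $m\phi_{x,i}\beta$. The image of $\beta$ under $\phi_x$ is $\nu_x$. Choose $x_0$ with $\int W_1(\nu_x,\nu_{x_0})\,d\mu(x)\le\mathcal D$. For a diffeomorphism $g$ of $\mathbb B$, define
$$e(x,g)=\sum_i\big\|g_\#(\phi_{x_0,i}\beta)-\phi_{x,i}\beta\big\|\le2,$$
where the norm is the $L^1$ norm of the density.

*Claim: for every $x$ and $\eta>0$, some $g$ smoothly isotopic to the identity satisfies $e(x,g)<W_1(\nu_x,\nu_{x_0})+\eta$.*

Take the closed cubes of a grid of side $\delta$ that lie in $\mathbb B$, and shrink each about its centre by the factor $1-\delta$. This gives disjoint congruent cubes $Q_1,\dots,Q_J$ with centres $y_j$. As $\delta\to0$, their total $\beta$-measure tends to $1$. Since $\phi_x$ is bounded and continuous,
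$$\sum_j\int_{Q_j}\|\phi_x-\phi_x(y_j)\|_1\,d\beta\to0 .$$
So the empirical measure of the points $\phi_x(y_j)$ tends to $\nu_x$. The same holds for $x_0$. By Birkhoff's theorem, an optimal coupling of the two empirical measures is given by a permutation $\sigma$. Thus
$$\frac1J\sum_j\|\phi_{x_0}(y_j)-\phi_x(y_{\sigma(j)})\|_1\to W_1(\nu_x,\nu_{x_0}).$$

Enclose the cubes in disjoint translates of one smooth disc. The disc theorem gives a $g$ that translates each $Q_j$ onto $Q_{\sigma(j)}$. It maps the complement of the cubes onto itself, so
$$e(x,g)\le\sum_j\int_{Q_j}\|\phi_{x_0}(y)-\phi_x(g(y))\|_1\,d\beta+2\beta\Big(\mathbb B\setminus\bigcup_jQ_j\Big)\le W_1(\nu_x,\nu_{x_0})+o(1).$$
This proves the claim.

For fixed $g$, both sides of the claim are continuous in $x$, so the same $g$ works on a neighbourhood of $x$. Take a countable cover by such neighbourhoods. By inner regularity, there are finitely many disjoint compact sets $K_l\subset\mathcal X$, of total $\mu$-measure greater than $1-\eta$, such that a single $g_l$ works on $K_l$.

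Let $(g_l^\tau)_{0\le\tau\le1}$ be a smooth isotopy from the identity to $g_l$. Choose smooth functions $\chi_l:\mathcal X\to[0,1]$ with disjoint compact supports and $\chi_l=1$ on $K_l$. Set $g_x=g_l^{\chi_l(x)}$ on the support of $\chi_l$, and $g_x=\mathrm{id}$ elsewhere. The mechanism $f(x,\cdot)=G_x^{-1}\circ g_x$ is jointly smooth. With the noise $E=G_{x_0}(\tilde Y_{x_0})$, its error is
$$\int e(x,g_x)\,d\mu\le\mathcal D+3\eta .$$
Letting $\eta\to0$ gives $\Delta\le\mathcal D$.

*The scalar example.* Theorem 2(a) gives $\mathcal D=0$. For a scalar variable $V$ with densities, let $V^1,V^2$ be independent draws from domains $1$ and $2$, and put
$$\tau(V)=\big|\Pr(V^1<V^2)-\tfrac12\big| .$$
Diffeomorphisms of intervals are monotone, so $\tau$ is constant over the conditionals of a scalar BGM. It is also Lipschitz in the $L^1$ distance between densities.

In model (1), the function $y\mapsto\tau(\tilde X_y)$ is continuous, and it vanishes at $y=0$ by symmetry. As $y\to\infty$, it tends to $\tau(|X|)$. This limit is positive, because $p^2_X/p^1_X\propto e^{-x^4}$ is strictly decreasing in $|x|$. Hence $\inf_{t}\int|\tau(\tilde X_y)-t|\,\varphi(y)\,dy>0$, and so $\Delta>0$. ∎

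### Proof of Corollary 2

If the criterion holds, then $\Delta=0$. Keep the laws of $X$, each of which is at most $m\mu$, and use approximating conditionals from Theorem 4. The joint laws then converge in total variation.

Conversely, suppose that the joint laws of BGMs with conditionals $k_l$ converge to the given ones. The integral
$$\int\|p^i(\cdot|x)-k_l^i(\cdot|x)\|_{L^1}\,p^i_X(x)\,dx$$
is at most twice the $L^1$ distance between the joint laws, so it tends to zero. The integrand is at most $2$, and $\mu$ is absolutely continuous with respect to $p^i_X$. So the integral against $\mu$ also tends to zero. Thus $\Delta=0$, and $\mathcal D=0$ by Theorem 4. ∎

### Proof of Proposition 1

Two finite-valued variables are similar exactly when they have the same multiset of probability vectors $(p^1(a),\dots,p^m(a))$. Distinct exponentials are linearly independent, so this multiset is determined by the positive function
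$$Z_A(s)=\sum_a\prod_ip_A^i(a)^{s_i},\qquad s\in\mathbb R^m .$$
Since $Z_{(A,C)}=Z_AZ_C$, we can divide by $Z_C$. This proves the first assertion.

For the second, take $m=2$. Give $A$ the vectors $(\frac14,\frac18),(\frac14,\frac18),(\frac12,\frac34)$, and give $B$ the vectors $(\frac13,\frac16),(\frac16,\frac1{12}),(\frac12,\frac34)$. The multisets differ, but $\Psi_A\overset I=\Psi_B$. ∎

### Proof of Corollary 3

Let $C_j$ be the copy appended to $V_j$. The enlarged laws still factorize over $G$. The conditional law of $(V_j,C_j)$ given its enlarged parents does not depend on the parents' catalysts. So the first assertion is Theorem 1 applied at each node.

For the second, replace the conditionals $p^i_j$ by approximations $k^i_j$ from Theorem 4, one at a time in reverse topological order. This gives
$$\Big\|\prod_jp^i_j-\prod_jk^i_j\Big\|_{L^1}\le\sum_j\mathbb E^i\big\|p^i_j(\cdot|\mathbf{PA}_j)-k^i_j(\cdot|\mathbf{PA}_j)\big\|_{L^1}.$$
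The right side can be made arbitrarily small when the criterion holds at every node. Conversely, total variation convergence passes to the marginal laws of $(\mathbf{PA}_j,V_j)$, and Corollary 2 applies. ∎
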